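# Selecting Sequences of Items with Optimal Degree-Free Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of a sequence of at most $k$ items whose utility is a monotone submodular function of the edges it activates in a directed graph. Tschiatschek, Singla, and Krause (2017) gave the approximation ratio $1-e^{-1/(2\Delta)}$ for acyclic graphs, where $\Delta$ is the smaller of the maximum indegree and the maximum outdegree. We replace the degree by a parameter that measures how cheaply the graph can be covered by small blocks. On planar graphs, minor-free graphs and all other classes with strongly sublinear separators, this gives deterministic polynomial-time algorithms with ratio $1-1/e-\varepsilon$ for acyclic graphs and $1-1/\sqrt e-\varepsilon$ when cycles are allowed, whatever the degrees. Both constants are optimal in the value oracle model, already for graphs of bounded treewidth.

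## Introduction

The value of a list of recommendations often depends on its order. A course is more useful after its prerequisites, and an accessory after the device it fits. Tschiatschek, Singla, and Krause (2017) model such effects by a directed graph on the items. A sequence activates the edges that point forward in it, and a submodular function evaluates these edges.

Their main theorem gives the algorithm OMEGA a ratio of $1-e^{-1/(2\Delta)}$ on directed acyclic graphs (DAGs). For graphs with cycles, Mitrovic et al. (2019) obtain $1/(2\Delta+1)$. Both ratios vanish as $\Delta$ grows. Even for $\Delta=1$ they are far from the ratio $1-1/e$ available for sets (Nemhauser, Wolsey, and Fisher 1978). Some dependence on the graph is to be expected, because the problem contains Densest $k$-Subgraph. We show that for a broad family of graphs the degree is irrelevant, and we determine the best ratios for that family.

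**Overview of our approach.** Our algorithms add a small block of items at a time, chosen for its gain per item. We compare each step with a cover of the optimal solution by overlapping blocks. Small separators make the overlap negligible. On a DAG the chosen blocks can always be ordered consistently. With cycles, we let a block join either end of the sequence. A step may then destroy edges of the optimum, but only by selecting items of the optimum, which makes the rest of it cheaper to buy. A potential function shows that the second effect pays for the first.

Our contributions are as follows.

- We prove guarantees for every graph in terms of block covers (Theorems 1 and 2). They improve the published ratios above for every $\Delta\ge1$.
- For graphs with strongly sublinear separators, we obtain ratios that depend on neither the degree nor the class (Theorem 3).
- We prove matching unconditional lower bounds (Theorems 4 and 5). In particular, cycles lower the optimal constant from $1-1/e$ to exactly $1-1/\sqrt e$.

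| Graphs excluding a fixed minor | Earlier guarantee | This paper | Best constant valid for all such classes |
|---|---|---|---|
| acyclic | $1-e^{-1/(2\Delta)}$ | $1-1/e-\varepsilon$ | $1-1/e\approx0.632$ |
| with cycles | $1/(2\Delta+1)$ | $1-1/\sqrt e-\varepsilon$ | $1-1/\sqrt e\approx0.393$ |

## Problem Statement

**Sequences and utility.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ items. Self-loops are allowed, and they are ignored when we call $\mathcal G$ a DAG. Sequences contain no repetitions, and $\oplus$ denotes concatenation. The utility of a sequence $\sigma$ is
$$f(\sigma)=h(\operatorname{edges}(\sigma)),\qquad \operatorname{edges}(\sigma)=\{(\sigma_i,\sigma_j)\in\mathcal E: i\le j\}.$$
For $S\subseteq\mathcal V$, let $\mathcal E[S]$ be the set of edges with both ends in $S$.

**Submodularity assumption.** The function $h:2^{\mathcal E}\to\mathbb R_{\ge0}$ is monotone and submodular, and is accessed by value queries. We write $h(F\mid A)=h(F\cup A)-h(A)$. We may assume $h(\emptyset)=0$, since a ratio for $h-h(\emptyset)$ implies the same ratio for $h$.

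**Optimization problem.** Given $k\le n$, the goal is to approximate
$$\mathrm{OPT}=\max_{|\sigma|\le k}f(\sigma).\tag{P}$$

**Block covers.** Let $H$ be the simple undirected graph underlying $\mathcal G$. Fix $\ell\ge2$ and $j\in\{1,2\}$. An *$(\ell,j)$-cover* of $U\subseteq\mathcal V$ is a list of subsets of $U$, called blocks, such that:

- each block has at most $\ell$ items;
- each edge of $H[U]$ has both ends in some block;
- each item of $U$ lies in at least $j$ blocks.

Blocks may repeat. The *size* of a cover is the sum of the sizes of its blocks. The *replication number* $\rho_j=\rho_j(H,\ell)$ is the least number such that every $U$ has an $(\ell,j)$-cover of size at most $\rho_j|U|$. Clearly $\rho_j\ge j$. Adding all singletons to a cover shows that
$$\rho_2\le\rho_1+1.\tag{1}$$

**Separable graphs.** Let $c\ge1$ and $0<\gamma\le1$. We call $\mathcal G$ *$(c,\gamma)$-separable* if every $U\subseteq\mathcal V$ has a partition $X,Y,Z$ with no edge between $X$ and $Y$, with $|X|,|Y|\le2|U|/3$, and with $|Z|\le c|U|^{1-\gamma}$. This holds with

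- $(c,\gamma)=(w+1,1)$ if $H$ has treewidth at most $w$ (Robertson and Seymour 1986);
- $(c,\gamma)=(\sqrt8,1/2)$ if $H$ is planar (Lipton and Tarjan 1979);
- $(c,\gamma)=(t^{3/2},1/2)$ if $H$ has no $K_t$ minor (Alon, Seymour, and Thomas 1990).

None of these conditions bounds $\Delta$.

## Algorithms

We give one algorithm for DAGs and one for arbitrary graphs, and then specialize to separable graphs. Neither algorithm computes a cover or a separator. Both have a lookahead parameter $\ell$ with $2\le\ell\le k$, and we put
$$\beta=(k-\ell+1)/k.$$
All proofs are in the Appendix.

### Greedily Picking Blocks with Reordering

In a DAG, sorting a set $S$ topologically activates all of $\mathcal E[S]$. As in OMEGA, the order can therefore be decided last.

**Algorithm 1: Sorted Blocks**

1. Set $S\leftarrow\emptyset$.
2. While $|S|<k$:
   - Among all $P\subseteq\mathcal V\setminus S$ with $1\le|P|\le\min\{\ell,k-|S|\}$, choose one maximizing $h(\mathcal E[S\cup P]\mid\mathcal E[S])/|P|$.
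   - Set $S\leftarrow S\cup P$.
3. Return $S$ in topological order.

**Theorem 1.** *On every DAG, Algorithm 1 returns a sequence of utility at least $(1-e^{-\beta/\rho_1})\,\mathrm{OPT}$.*

### Greedily Picking Blocks at Both Ends

Tschiatschek, Singla, and Krause (2017, Theorem 1) show that greedily appending blocks gives no constant ratio for any constant lookahead. Two changes repair this, even on graphs with cycles. We compare blocks by gain per item, and we allow both ends of the sequence.

**Algorithm 2: Two-Ended Blocks**

1. Set $\sigma\leftarrow()$.
2. While $|\sigma|<k$:
   - Form the candidates $\sigma\oplus\pi$ and $\pi\oplus\sigma$ for all sequences $\pi$ of unused items with $1\le|\pi|\le\min\{\ell,k-|\sigma|\}$.
   - Replace $\sigma$ by a candidate $\sigma'$ maximizing $(f(\sigma')-f(\sigma))/(|\sigma'|-|\sigma|)$.
3. Return $\sigma$.

**Theorem 2.** *On every directed graph, Algorithm 2 returns a sequence of utility at least $(1-e^{-\beta/\rho_2})\,\mathrm{OPT}$.*

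### Degree-Free Guarantees

It remains to bound the replication numbers. Part (a) below is a version of the division argument of Frederickson (1987).

**Lemma 1.**

*(a) If $\mathcal G$ is $(c,\gamma)$-separable and $\ell\ge(12c)^{1/\gamma}$, then $\rho_1\le\exp\big(4c/(\gamma\ell^\gamma)\big)$.*

*(b) If $H$ has an orientation with all indegrees at most $d$, and $\ell\ge36$, then $\rho_j\le\max\{d,j\}\,e^{12/\ell}$.*

This yields our main algorithmic result.

**Theorem 3.** *Fix $c$ and $\gamma$. For every $\varepsilon\in(0,1)$, problem* (P) *on $(c,\gamma)$-separable graphs has deterministic algorithms with*

*(a) ratio $1-1/e-\varepsilon$ on DAGs, in time $n^{O(\varepsilon^{-1/\gamma})}$;*

*(b) ratio $1-1/\sqrt e-\varepsilon$ on all directed graphs, in time $n^{O(\varepsilon^{-1-1/\gamma})}$.*

**Remarks.** A sharper analysis of OMEGA cannot give Theorem 3. Take $k$ even and $h$ modular. Let $\mathcal G$ consist of $K_{w,k-w}$, directed from one side to the other with unit weights, and $k/2$ further disjoint edges of weight 2. This DAG has treewidth at most $w$. OMEGA takes the heavy edges and earns $k$, whereas $\mathrm{OPT}\ge w(k-w)$.

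Theorems 1 and 2 also improve the earlier guarantees on graphs without small separators. With exhaustive search for bounded $k$, Lemma 1(b) gives ratio $1-e^{-1/\max\{d,1\}}-\varepsilon$ on DAGs and $1-e^{-1/\max\{d,2\}}-\varepsilon$ in general. One can always take $d\le\Delta$. For small $\varepsilon$ these ratios exceed $1-e^{-1/(2\Delta)}$ and $1/(2\Delta+1)$, respectively.

**Runtime Complexity.** Algorithms 1 and 2 use $O(kn^\ell)$ queries. This is much more than OMEGA uses when $\ell$ is large, and we make no claim of practical speed. Theorem 5 shows that an exponent growing with $1/\varepsilon$ is unavoidable.

## Lower Bounds

The following bounds hold for randomized algorithms that know $\mathcal G$ and have unlimited computation. Only queries to $h$ are counted, and ratios refer to expected utility.

### Graphs with Cycles

**Theorem 4.** *For every $\varepsilon>0$ there are $w$ and $\kappa>0$ such that, for infinitely many $n$, no algorithm with at most $\exp(n^\kappa)$ queries has ratio $1-1/\sqrt e+\varepsilon$ on $n$-item directed graphs of treewidth at most $w$.*

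The hard instances have a few hub items, arranged in levels, and many leaf items. One hidden order of the hubs lets a hidden set of leaves activate all their edges. Under any order, a leaf activates noticeably more than half of its edges to a level only if it lies in one of a few subtrees. Unless the algorithm discovers the hidden structure, such concentrated sets of leaves are almost worthless at most levels. Its budget is therefore halved in effect, which turns $1-e^{-1}$ into $1-e^{-1/2}$.

### Acyclic Graphs

Graphs with only self-loops encode submodular maximization over sets, so polynomially many queries cannot give a constant above $1-1/e$ (Nemhauser and Wolsey 1978). For sets, $1-1/e$ itself is attained. For sequences it is not, even when $\Delta=1$.

**Theorem 5.** *For every integer $t\ge16$ and infinitely many $n$, no algorithm with at most $n^t$ queries has ratio $1-1/e-1/(50t)$ on $n$-item disjoint unions of stars directed away from their centres.*

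By Theorems 3(a) and 5, the query complexity of ratio $1-1/e-\varepsilon$ on DAGs of any fixed treewidth $w\ge1$ is $n^{\Theta(1/\varepsilon)}$.

## Related Work

**Sequence selection on graphs.** The model, the lookahead and topological reordering are due to Tschiatschek, Singla, and Krause (2017). Mitrovic et al. (2018) handled cycles with two separate algorithms, one appending and one prepending, and charged lost optimal edges to greedy gains. Our proof of Theorem 2 builds on that charging idea. Mitrovic et al. (2019) improved their ratio to $1/(2\Delta+1)$. For a different class of sequence functions, Bernardini, Fagnani, and Piacentini (2020) insert single items at arbitrary positions.

Qian et al. (2021, Theorem 5 and the discussion following it) state a ratio of $1-e^{-1/2}$ on all DAGs, both for an evolutionary algorithm and for OMEGA. For OMEGA, the example after Theorem 3 contradicts this statement. Moreover, any constant ratio on all DAGs would apply to acyclically oriented instances of Densest $k$-Subgraph. That is impossible in polynomial time under the randomized exponential time hypothesis (Manurangsi 2017; see Mitrovic et al. 2019). On separable DAGs, Theorem 3(a) exceeds the stated ratio in any case.

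**Separators and budgeted maximization.** Selection by gain per unit cost is standard (Khuller, Moss, and Naor 1999; Sviridenko 2004). Using separators only in the analysis is familiar from local search (Mustafa and Ray 2010; Chan and Har-Peled 2012; Har-Peled and Quanrud 2017). The number $\rho_1$ is a hereditary version of the replication factor in graph partitioning (Gonzalez et al. 2012). Lemma 1(b) parallels the decomposition into forests used for bounded-degree constraint satisfaction (Lee and Manurangsi 2023). Ishihata, Maehara, and Rigaux (2018) study submodular functions of vertices under logical constraints on sparse graphs. Our objective is not submodular in the vertices.

**Oracle lower bounds.** We hide structure by flattening a function near its symmetric points, following Feige, Mirrokni, and Vondrák (2011) and Vondrák (2013). The accumulation of quadratic losses along a tree resembles the group Steiner construction of Halperin and Krauthgamer (2003). The star gadget is in the spirit of Nemhauser and Wolsey (1978). The hub gadget uses the standard list-size bound for Hadamard codes.

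## Conclusion

Over the family of separable graph classes, the optimal constants for sequence selection are $1-1/e$ without cycles and $1-1/\sqrt e$ with cycles, regardless of degree. The treewidth in Theorem 4 grows as $\varepsilon$ decreases. For a single class with cycles, such as planar directed graphs, we therefore place the optimal constant only in $[1-1/\sqrt e,\,1-1/e]$. Determining it remains open.

## Appendix: Proofs of the Guarantees

Inserting an item into a sequence never decreases $f$. Fix an optimal sequence $\sigma^*$ with exactly $k$ items. Let $O$ be its set of items and $E^*=\operatorname{edges}(\sigma^*)$.

We use the following standard fact. For any edge sets $A$ and $B$ there are weights $m(e)\ge0$ on $B$ with
$$\sum_{e\in B}m(e)=h(B\mid A),\qquad \sum_{e\in F\cap B}m(e)\le h(F\mid A)\quad\text{for all }F.\tag{2}$$
Indeed, list $B$ as $e_1,e_2,\dots$ and put $m(e_i)=h(\{e_i\}\mid A\cup\{e_1,\dots,e_{i-1}\})$. The equality telescopes. For the inequality, expand $h(F\cap B\mid A)$ in the same order and use submodularity and monotonicity.

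### Proof of Theorem 1

Take an $(\ell,1)$-cover $(P_i)$ of $O$ of size at most $\rho_1k$. Every edge of $E^*$, including every self-loop, lies in some $\mathcal E[P_i]$.

Consider an iteration starting with $|S|\le k-\ell$. Let $A=\mathcal E[S]$, and let $r$ be the largest gain per item. Each nonempty $P_i\setminus S$ is a candidate, so
$$\mathrm{OPT}-h(A)\le\sum_i h(\mathcal E[S\cup P_i]\mid A)\le r\sum_i|P_i\setminus S|\le r\rho_1k.$$
If the iteration adds $p$ items, it multiplies the gap $\mathrm{OPT}-h(A)$ by at most $1-p/(\rho_1k)\le e^{-p/(\rho_1k)}$. These iterations add at least $k-\ell+1=\beta k$ items in total, and later iterations do not decrease the utility. ∎

### Proof of Theorem 2

Write $\rho=\rho_2\ge2$. At the start of an iteration, let $S$ be the set of items of $\sigma$, and define
$$A=\operatorname{edges}(\sigma),\qquad U=O\setminus S,\qquad u=|U|,\qquad b=k-\ell+1-|S|.$$
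We consider only iterations with $b\ge1$. In these, blocks of every size up to $\ell$ are allowed, and $u\ge k-|S|\ge b$.

Let $B$ be the set of edges of $E^*$ with at least one end in $U$, and let $R=h(B\mid A)$. Suppose the iteration adds $p$ items, $q$ of them from $U$, and gains $rp$. Primes denote quantities after the iteration.

For $Q\subseteq U$ with $|Q|\le\ell$, let $\pi_Q$ list $Q$ in the order of $\sigma^*$. Put $A_Q^+=\operatorname{edges}(\sigma\oplus\pi_Q)$ and $A_Q^-=\operatorname{edges}(\pi_Q\oplus\sigma)$. The greedy choice gives
$$h(A_Q^\pm\mid A)\le r|Q|.\tag{3}$$

**Step 1: the gain is large.** Take an $(\ell,2)$-cover $(Q_i)$ of $U$ of size at most $\rho u$. Every edge of $B$ belongs to at least two of the sets $A_{Q_i}^\pm$, counted with multiplicity:

- If both ends are in $U$, then some block $Q_i$ contains them, and the edge lies in both $A_{Q_i}^+$ and $A_{Q_i}^-$. This includes self-loops.
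- Otherwise the edge joins some $v\in U$ to $S$. At least two blocks contain $v$, and for each of them one of the two placements activates the edge.

By (2) and (3), $2R\le2r\sum_i|Q_i|$. Hence
$$R\le\rho ur.\tag{4}$$

**Step 2: the loss is small.** Let $Q$ be the set of the $q$ added items from $U$. Suppose the block is appended; the other case is symmetric.

An edge of $B\setminus B'$ has an end in $Q$ and both ends in $S\cup Q$. If it goes from $S$ to $Q$, it lies in $A'$. Otherwise it goes from $Q$ to $S$ or lies inside $Q$, and then it belongs to $A_Q^-$. Thus $A\cup B\subseteq A'\cup B'\cup A_Q^-$. Since $A\subseteq A'$, submodularity and (3) give
$$h(A)+R\le h(A')+R'+h(A_Q^-\mid A)\le h(A)+rp+R'+rq.$$
Therefore
$$R'\ge R-r(p+q).\tag{5}$$

**Step 3: the potential.** Let $y=b/(\rho u)\le1/2$. We show by backward induction over the iterations that the final utility is at least
$$W=h(A)+(1-e^{-y})R.$$

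If $p\ge b$, then by (4) this iteration alone gains $rp\ge rb\ge yR\ge(1-e^{-y})R$.

If $p<b$, it suffices to prove $W'\ge W$. Here $y'=(b-p)/(\rho(u-q))$. Since $q\le p$ and $b\le u$, we have $0<y'\le y$. Also $\rho u(y-y')=p-\rho qy'$. By (4),
$$R\,(e^{-y'}-e^{-y})\le\rho ur\,e^{-y'}(y-y')=re^{-y'}(p-\rho qy').$$
Combining this with (5),
$$\begin{aligned}
W'-W&\ge rp-(1-e^{-y'})\,r(p+q)-R\,(e^{-y'}-e^{-y})\\
&\ge rq\,e^{-y'}\big(1+\rho y'-e^{y'}\big)\ \ge\ 0.
\end{aligned}$$
The last step uses $\rho\ge2$ and $e^z\le1+2z$ on $[0,1]$.

Initially $h(A)=0$, $R=\mathrm{OPT}$ and $y=\beta/\rho$, which proves the theorem. ∎

### Proof of Lemma 1

(a) We show by induction on $i$ that every $U$ with $|U|\le\ell(4/3)^i$ has an $(\ell,1)$-cover of size at most
$$|U|\prod_{t=0}^{i-1}\big(1+c\ell^{-\gamma}(3/4)^{\gamma t}\big).$$
For $i=0$, use a single block. For $i\ge1$ we may assume $|U|>\ell(4/3)^{i-1}$. Take a partition $X,Y,Z$ of $U$ as in the definition of separability. Then
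$$|Z|/|U|\le c\ell^{-\gamma}(3/4)^{\gamma(i-1)}\le1/12.$$
So $X\cup Z$ and $Y\cup Z$ have at most $3|U|/4$ items each, and the induction hypothesis applies to them. Every item and edge of $H[U]$ lies within one of these two sets, and their sizes sum to $|U|+|Z|$. Joining their covers completes the induction.

Finally, $1-(3/4)^\gamma\ge\gamma/4$ by concavity, so the product is at most $\exp(4c/(\gamma\ell^\gamma))$.

(b) Split the edges of $H[U]$ into $\max\{d,j\}$ spanning subgraphs, each with indegrees at most one in the given orientation. Every component of such a subgraph has at most one cycle. The subgraph therefore has treewidth at most two and is $(3,1)$-separable. Apply (a) to each subgraph and join the covers. Each item is covered at least $j$ times. ∎

### Proof of Theorem 3

It suffices to achieve an additive loss of $O(\varepsilon)$ for small $\varepsilon$. By Lemma 1(a) and (1), some $\ell=O(\varepsilon^{-1/\gamma})$ gives $\rho_1\le1+\varepsilon$ and $\rho_2\le2+\varepsilon$.

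If $k\ge\ell/\varepsilon$, then $\beta\ge1-\varepsilon$, and Theorems 1 and 2 give both ratios in time $n^{O(\ell)}$. If $k<\ell/\varepsilon$, exhaustive search takes time $n^{O(\ell/\varepsilon)}$. This proves (b).

For the better time bound in (a), use exhaustive search only when $k<1/\varepsilon$. For $1/\varepsilon\le k<\ell/\varepsilon$ we use the theorem of Sviridenko (2004): a non-negative monotone submodular function can be maximized under one knapsack constraint within $1-1/e$, deterministically and in polynomial time.

Take as ground set all $P\subseteq\mathcal V$ with $1\le|P|\le\ell$, with cost $|P|$ and budget $k$. The objective $\mathcal P\mapsto h(\bigcup_{P\in\mathcal P}\mathcal E[P])$ is monotone and submodular. Sorting the union of a feasible family topologically gives a feasible sequence of at least the same value.

A uniformly random subset of $O$ of size $\lfloor k/(1+\varepsilon)\rfloor$ misses any given item with probability at most $\varepsilon+1/k\le2\varepsilon$. It thus contains both ends of any given edge of $E^*$ with probability at least $1-4\varepsilon$. By (2) with $A=\emptyset$ and $B=E^*$, some such subset $U$ has $h(\mathcal E[U])\ge(1-4\varepsilon)\mathrm{OPT}$. This set has an $(\ell,1)$-cover of size at most $k$. Hence the knapsack optimum is at least $(1-4\varepsilon)\mathrm{OPT}$, and the total time is $n^{O(\ell)}$. ∎

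## Appendix: Proofs of the Lower Bounds

### Two Standard Tools

**Lemma 2.** *Fix $\mathcal G$ and $k$. Let $h$ be a random objective and $\bar h$ a fixed one, both with values in $[0,1]$. Suppose that $\Pr[h(F)\ne\bar h(F)]\le\xi$ for every $F$, and that $\bar h(\operatorname{edges}(\sigma))\le s$ for every feasible $\sigma$. Then every algorithm with at most $q$ queries has expected utility at most $s+(q+1)\xi$ on some outcome of $h$.*

*Proof.* Fix the random choices of the algorithm and run it on $\bar h$. Count the edge set of its output as one more query. With probability at least $1-(q+1)\xi$, the function $h$ agrees with $\bar h$ on all these sets. In that case the run on $h$ is identical and earns at most $s$. Now average over the random choices of the algorithm. ∎

Call a continuously differentiable function $\Psi$ on a rectangle in $\mathbb R^2$ *diminishing* if both partial derivatives are non-negative, and are non-increasing in each argument.

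**Lemma 3.** *If $\Psi$ is diminishing and $u(F)$ is a pair of monotone submodular functions with values in its domain, then $\Psi(u(F))$ is monotone and submodular.*

*Proof.* Monotonicity is clear. Let $A\subseteq B$ and $e\notin B$. Let $\delta_A\ge\delta_B\ge0$ be the increments of $u$ when $e$ is added to $A$ and to $B$. Since $u(A)\le u(B)$,
$$\Psi(u(B)+\delta_B)-\Psi(u(B))\le\Psi(u(A)+\delta_B)-\Psi(u(A))\le\Psi(u(A)+\delta_A)-\Psi(u(A)).\qquad∎$$

### A Hidden Function on a Tree

Fix integers $D\ge2$ and $N$, and let $\eta=D^{-2}$. Write $z_+=\max\{z,0\}$. For $s\in[0,2]$ and $u_0,u_1\in[0,1]$, define
$$\varphi(s)=s-\frac{s^2}4=1-\Big(1-\frac s2\Big)^2,\qquad \Psi(u_0,u_1)=\varphi(u_0+u_1)+\frac{(|u_0-u_1|-\eta)_+^2}{4}.$$
Where $|u_0-u_1|\le\eta$, both partial derivatives of $\Psi$ equal $1-(u_0+u_1)/2$. Where $u_0-u_1\ge\eta$, they are $1-u_1-\eta/2$ and $1-u_0+\eta/2$. The remaining region is symmetric. The derivatives are continuous across the regions, so $\Psi$ is diminishing. Also $\Psi(0,0)=0$ and $\Psi(1,1)=1$.

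Consider the tree whose nodes at level $j\in\{0,\dots,D\}$ are the pairs of strings $(x,\alpha)\in[N]^j\times\{0,1\}^j$. The children of $(x,\alpha)$ are the nodes $(xi,\alpha a)$ with $i\in[N]$ and $a\in\{0,1\}$. The $(2N)^D$ nodes at level $D$ are the leaves.

Draw an independent uniform bit $\theta(x)$ for each nonempty string $x$ over $[N]$ of length at most $D$. A node $(x,\alpha)$ is *planted* if $\alpha_i=\theta(x_1\cdots x_i)$ for all $i$. Each $x$ occurs in exactly one planted node, so there are $N^D$ planted leaves.

Let $y$ assign a number in $[0,1]$ to each leaf. Its *mass* is $\mu(y)=N^{-D}\sum_vy_v$. Set $g_v=\bar g_v=y_v$ at the leaves. At the other nodes, adding bits modulo 2, set
$$g_{(x,\alpha)}=\Psi(u_0,u_1),\quad\text{where } u_a=\frac1N\sum_{i\in[N]}g_{(xi,\,\alpha(a+\theta(xi)))},$$
$$\bar g_v=\varphi(s_v),\quad\text{where } s_v=\frac1N\sum_{v'\text{ child of }v}\bar g_{v'}.$$
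Let $g(y)$ and $\bar g(y)$ be the values at the root. The function $\bar g$ does not depend on $\theta$.

Finally, let $\Phi_D(z)=1-(1-z2^{-D})^{2^D}$. This function is increasing and concave on $[0,2^D]$, and $\Phi_D(z)\to1-e^{-z}$ as $D\to\infty$.

**Lemma 4.**

*(a) If each $y_v(F)$ is a monotone submodular function with values in $[0,1]$, then so are $g(y(F))$ and $\bar g(y(F))$.*

*(b) If $y$ is the indicator of the planted leaves, then $g(y)\ge1-1/(2D)$.*

*(c) For every fixed $y$, $\Pr_\theta[g(y)\ne\bar g(y)]\le\xi_N:=2(2N)^De^{-\eta^2N/2}$.*

*(d) The function $\bar g$ is monotone and subadditive, and $\bar g(y)\le\Phi_D(\mu(y))$.*

*(e) Let $\mu(y)\le2$. For each $j<D$, mark at most $LN^j$ nodes of level $j$. Let $y^{(j)}$ equal $y$ below these nodes and zero elsewhere. Then*
$$\frac1D\sum_{j=0}^{D-1}\bar g(y^{(j)})\le\sqrt{8L/D}.$$

*Proof.* (a) Apply Lemma 3 level by level, to $\Psi$ and to the diminishing function $\varphi(u_0+u_1)$.

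(b) Nodes that are not planted have value zero. At a planted internal node, $u_1=0$ and $u_0$ is the common value of its planted children. We have $\Psi(z,0)=z-(z^2-(z-\eta)_+^2)/4\ge z-\eta/2$. The total loss over $D$ levels is at most $D\eta/2$.

(c) For each internal node $(x,\alpha)$, consider
$$\frac1N\sum_{i\in[N]}(-1)^{\theta(xi)}\big(\bar g_{(xi,\alpha0)}-\bar g_{(xi,\alpha1)}\big).$$
This is an average of $N$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $\eta$ with probability at most $2e^{-\eta^2N/2}$. There are at most $(2N)^D$ internal nodes.

Suppose that none of these events occurs. If $g$ and $\bar g$ agree at the children of a node $v$, then the displayed quantity equals $u_0-u_1$. Hence $g_v=\varphi(u_0+u_1)=\bar g_v$. By induction they agree at the root.

(d) Extended by the value 1 beyond $s=2$, the function $\varphi$ is concave and non-decreasing with $\varphi(0)=0$. It is therefore subadditive. Monotonicity and subadditivity of $\bar g$ follow by induction.

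Let $m_j$ be the average of $\bar g_v$ over level $j$. Since $s_v/2$ is the average over the children of $v$, Jensen's inequality gives $1-m_j\ge(1-m_{j+1})^2$. Iterating from $m_D=2^{-D}\mu(y)$ proves the bound.

(e) Put $T_j(y)=N^{-j}\sum_{v\text{ at level }j}\bar g_v(y)$. Then $T_0(y)=\bar g(y)$ and $T_D(y)=\mu(y)$. Also $T_{j+1}(y)=N^{-j}\sum_{v\text{ at level }j}s_v$. Using $0\le\bar g_v\le s_v$,
$$T_{j+1}(y)-T_j(y)=\frac{N^{-j}}4\sum_{v\text{ at level }j}s_v^2\ \ge\ \frac{N^{-j}}4\sum_{v\text{ at level }j}\bar g_v(y)^2.\tag{6}$$
Summing over the levels gives
$$\sum_{j<D}N^{-j}\sum_{v\text{ at level }j}\bar g_v(y)^2\le4\mu(y)\le8.$$
Let $M_j$ be the set of marked nodes at level $j$. By (6), $T_j$ is non-decreasing in $j$ for every input, so
$$\bar g(y^{(j)})\le T_j(y^{(j)})=N^{-j}\sum_{v\in M_j}\bar g_v(y).$$
By Cauchy–Schwarz, the sum of the right-hand sides over $j<D$ is at most $\big(\sum_{j<D}N^{-j}|M_j|\big)^{1/2}\sqrt8\le\sqrt{8LD}$. ∎

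### Proof of Theorem 4

Let $\delta\le1/2$ be a power of $1/2$, and let $D$ be large enough that $\delta2^D$ is an integer. We fix both at the end of the proof, and then let $N\to\infty$.

**The graph.** For $\alpha\in\{0,1\}^j$ and $p\in\{0,1\}^D$, put $\chi_\alpha(p)=(-1)^{\sum_{i\le j}\alpha_ip_i}$. For each fixed $j$, these functions are orthonormal under the uniform distribution on $p$.

The items are the leaves of the tree, together with a *hub* $[x,p]$ for every $x\in[N]^j$ with $0\le j<D$ and every $p\in\{0,1\}^D$.

For each leaf $v$, level $j<D$ and $p\in\{0,1\}^D$ there is one edge $e(v,j,p)$. If $(x,\alpha)$ is the ancestor of $v$ at level $j$, this edge joins $v$ and $[x,p]$. It points from the hub to $v$ if $\chi_\alpha(p)=1$, and from $v$ to the hub otherwise.

To bound the treewidth, give each string $x$ of length less than $D$ a bag containing the hubs of all prefixes of $x$, including $x$ itself. Arrange these bags in the prefix tree. For each leaf $(z,\alpha)$, attach to the bag of $z_1\cdots z_{D-1}$ a copy of that bag with the leaf added. This is a tree decomposition of width at most $w=D2^D$.

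Let $k$ be $N^D$ plus the number of hubs. For large $N$ we have $k\le(1+\delta)N^D$ and $n\le2(2N)^D$.

**The objective.** Let $y^{j,p}_v(F)$ be 1 if $e(v,j,p)\in F$ and 0 otherwise. With $j\in\{0,\dots,D-1\}$ and $p$ uniform, define
$$h(F)=\mathbb E_{j,p}\,g(y^{j,p}(F)),\qquad \bar h(F)=\mathbb E_{j,p}\,\bar g(y^{j,p}(F)).$$
Both are monotone and submodular by Lemma 4(a). By Lemma 4(c), they differ on any fixed $F$ with probability at most $D2^D\xi_N$.

**The optimum under $h$.** For each $x$, let $(x,\alpha(x))$ be its planted node. List first the hubs $[x,p]$ with $\chi_{\alpha(x)}(p)=1$, then the planted leaves, and then the remaining hubs. This sequence has length $k$. Ancestors of planted leaves are planted, so it activates every edge at every planted leaf. Lemma 4(b) gives $\mathrm{OPT}\ge1-1/(2D)$.

**All sequences under $\bar h$.** Take any feasible sequence and append all missing hubs, which can only increase $\bar h$. Let $F$ be the resulting set of active edges, and let $y$ indicate the selected leaves. Then $\mu(y)\le1+\delta\le2$.

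Fix $x\in[N]^j$ with $j<D$. The sequence orders the $2^D$ hubs of $x$. For $0\le i\le2^D$, let $\psi_i(p)=1$ if $[x,p]$ is among the first $i$ of them, and $\psi_i(p)=-1$ otherwise.

Suppose a selected leaf $v$ below $(x,\alpha)$ comes after exactly $i$ of these hubs. Then $e(v,j,p)$ is active if and only if $\psi_i(p)=\chi_\alpha(p)$. Thus
$$\mathbb E_p\,y_v^{j,p}(F)=\frac{1+\langle\psi_i,\chi_\alpha\rangle}2.\tag{7}$$

Mark $(x,\alpha)$ if $\langle\psi_i,\chi_\alpha\rangle>2\delta$ for some $i$. Rounding $i$ to the nearest multiple of $\delta2^D$ changes this inner product by at most $\delta$. There are at most $2/\delta$ such multiples. For each of them, Bessel's inequality allows at most $\delta^{-2}$ strings $\alpha$ with inner product above $\delta$. So at most $L=2\delta^{-3}$ nodes are marked for each $x$, and at most $LN^j$ at level $j$.

Write $y^{j,p}(F)$ as the sum of its part below the marked nodes of level $j$ and a remainder $z^{j,p}$. The first part is coordinatewise at most the vector $y^{(j)}$ of Lemma 4(e). By (7), the remainder satisfies
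$$\mathbb E_p\,\mu(z^{j,p})\le(\tfrac12+\delta)(1+\delta).$$
Lemma 4(d), Lemma 4(e) and the concavity of $\Phi_D$ now give
$$\bar h(F)\le\mathbb E_j\,\bar g(y^{(j)})+\mathbb E_{j,p}\,\bar g(z^{j,p})\le\frac4{\sqrt{\delta^3D}}+\Phi_D\big((\tfrac12+\delta)(1+\delta)\big).\tag{8}$$

**Choice of parameters.** Choose $\delta$ small, and then $D$ large, so that the right side of (8) divided by $1-1/(2D)$ is below $1-e^{-1/2}+\varepsilon/2$. Put $\kappa=1/(2D)$. Then $\exp(n^\kappa)=\exp(O(\sqrt N))$, so $(\exp(n^\kappa)+1)D2^D\xi_N\to0$ as $N\to\infty$. Lemma 2 completes the proof. ∎

### Proof of Theorem 5

**One star.** Put $J=t^2$. Define $\lambda(s)=s-(s-t)_+^2/(4J)$ for $0\le s\le t+2J$, and $\lambda(s)=t+J$ for larger $s$. This function is continuously differentiable, concave and non-decreasing. Moreover,
$$\lambda(s)\le\Big(1-\frac1{8t}\Big)(s+1).\tag{9}$$
For $s\le2t$ this follows from $\lambda(s)\le s$. For $s\ge2t$, concavity gives $\lambda(s)/s\le\lambda(2t)/(2t)=1-1/(8t)$.

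For $0\le a\le J$ and $b\ge0$, let
$$\omega(a,b)=\lambda(a+b)+\frac{(a-b-t)_+^2}{4J}.$$
Where $a-b\le t$, both partial derivatives equal $\lambda'(a+b)$. Where $a-b\ge t$, we have $t\le a+b<2J$, and the derivatives are $1-b/J$ and $1-(a-t)/J$. Hence $\omega$ is diminishing. Also $\omega(J,0)=J$.

**The instance.** Let $M\to\infty$ and $N=\lceil\ln^2M\rceil$, with $D$ a constant fixed below. For each leaf $v$ of the tree, create a star with $M$ edges directed away from its centre. Then $n=(M+1)(2N)^D=M^{1+o(1)}$. Set $k=(J+1)N^D$.

In each star choose a uniformly random set $C_v$ of $J$ edges, independently of $\theta$. If $F$ contains $a$ edges of $C_v$ and $b$ other edges of that star, put
$$y_v(F)=\min\{1,\omega(a,b)/J\},\qquad \bar y_v(F)=\min\{1,\lambda(a+b)/J\}.$$
Let $h(F)=g(y(F))$ and $\bar h(F)=\bar g(\bar y(F))$. The function $\bar h$ is not random. Truncation preserves monotone submodularity, so both are valid objectives by Lemmas 3 and 4(a).

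The values $y_v(F)$ and $\bar y_v(F)$ can differ only if $a-b>t$. In that case $F$ has fewer than $2J$ edges in the star, and at least $t+1$ of them lie in $C_v$. For fixed $F$ this has probability at most $\binom{2J}{t+1}(J/M)^{t+1}$. A union bound over the stars, and Lemma 4(c) applied to $\bar y(F)$, give
$$\Pr[h(F)\ne\bar h(F)]\le\xi_N+(2N)^D\binom{2J}{t+1}\Big(\frac JM\Big)^{t+1}=o(n^{-t}).$$

**The gap.** For each planted leaf $v$, select the centre of its star and then the heads of the edges in $C_v$. This uses $k$ items and makes $y$ the indicator of the planted leaves. Hence $\mathrm{OPT}\ge1-1/(2D)$.

Activating $s\ge1$ edges of a star requires $s+1$ of its items. By (9), the active set $F$ of any feasible sequence therefore satisfies
$$\mu(\bar y(F))\le\Big(1-\frac1{8t}\Big)\Big(1+\frac1{t^2}\Big)\le1-\frac1{16t},$$
where we used $t\ge16$. By Lemma 4(d), $\bar h(F)\le\Phi_D(1-1/(16t))$. Finally,
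$$\lim_{D\to\infty}\frac{\Phi_D(1-1/(16t))}{1-1/(2D)}=1-e^{-1+1/(16t)}\le1-\frac1e-\frac1{16et}<1-\frac1e-\frac1{50t}.$$
Fix $D$ large enough that the quotient on the left is below $1-1/e-1/(50t)$. Lemma 2 then proves the claim for all large $M$. ∎
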